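# Near ties and the risk of cross-validation in deconvolution

Claude

*Autonomous unpublished manuscript*

This paper asks whether an estimator has a finite integrated mean square error when its parameters minimize a cross-validation score over their whole range. For samples of fixed size $n$ from any bounded density, the selected inverse bandwidth is shown to have a power tail. Outside a critical case, the exact index is an explicit integer of order $\sqrt n$ which does not depend on the density. For Mair's two-parameter method with double exponential errors, the risk is finite if and only if $n\ge 42$. For errors whose characteristic function decays like $|s|^{-b}$, $b>1/2$, the method attains the apriori rate over every Sobolev ball once its threshold is reached. If the density of the data has a square integrable derivative, the Gaussian smoothing parameter is positive only with probability $\exp(-\Theta(n^{1/3}))$.

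## 1. Introduction

The deconvolution estimator of Mair (1994) has two parameters, the width $\sigma$ of a Gaussian approximate identity and a spectral cut-off. Its integrated mean square error (IMSE) is bounded there for deterministic parameters. The proposed data-driven choice minimizes a cross-validation score of two variables, and is supported by examples with 100 observations. This paper investigates whether the IMSE of the data-driven estimator is finite at all, and what the second parameter contributes to it.

The question of finiteness seems not to have been raised, even for ordinary kernel estimates. The optimality theorem of Stone (1984) allows all bandwidths, but it is an almost sure limit theorem. The bounds in expectation known to me for cross-validated density estimates limit the resolution in terms of $n$ (cf. Dalelane, 2005; Arlot, Lerasle, 2016). Work on cross-validation in deconvolution is mainly asymptotic (cf. Stefanski, Carroll, 1990; Dey, Mair, Ruymgaart, 1996; Hesse, 1999), although severe undersmoothing has been observed in simulations (cf. Kent, 2024).

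The closest earlier result concerns rounded data. The least squares score tends to $-\infty$ at zero bandwidth when the number of exact ties exceeds a critical value (cf. Silverman, 1986; Chiu, 1991; Żychaluk, Patil, 2008). That count is the starting point here. Continuous data have no exact ties, but a tight cluster of about $\sqrt n$ observations supplies enough near ties. Such clusters turn out to determine the tail of the selected parameter.

Section 2 finds the index of this tail for a general class of scores, for every bounded density and every non-critical sample size. Sharp sample sizes for finite risk follow. With double exponential errors they are 42 for Mair's score, and 179 for the Stefanski–Carroll score with its usual kernel.

Section 3 proves two further results on Mair's method. The first is that, for errors of polynomial order $b>1/2$, it attains the apriori Sobolev rate from the threshold onwards, with no limit on the search and no constant to calibrate. The cut-off of Duval, Kappus (2018) is also computed from the empirical characteristic function alone, but it is capped and its bound loses a logarithm. The method of Comte, Rozenholc, Taupin (2006) uses a calibrated penalty and a bounded search. The passage from prediction error to estimation error is an idea used in white noise models, where ties do not arise (cf. Chernousova, Golubev, 2014; Li, Werner, 2020; Jahn, Kirilin, 2025).

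The second result is that, if the density of the data has a square integrable derivative, the selected $\sigma$ is exactly zero except on an event of probability $\exp(-\Theta(n^{1/3}))$. The second parameter is then idle in typical large samples. Its presence nevertheless raises the threshold for double exponential errors from 32 to 42.

## 2. A general tail law

Let $X_1,\dots,X_n$, $n\ge2$, be independent with a bounded density $p$. Write $\tilde p(s)=\int_{\mathbb R} e^{isx}p(x)dx$, $d_{ij}=X_i-X_j$, $\kappa=(n-1)/n$, and
$$\phi_n(s)=\frac1n\sum_j e^{isX_j},\qquad U_n(s)=\frac{2}{n(n-1)}\sum_{i<j}\cos(sd_{ij})=\frac{n|\phi_n(s)|^2-1}{n-1}.$$
Integrals without limits are over $[0,\infty)$, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. The symbol $\asymp$ means that the ratio stays between two positive constants. In this section $n$ is fixed, and constants may depend on it.

DEFINITION 2.1 *A scale score is a function*
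$$S(t,\theta)=\int m(s)\left\{A_\theta(s/t)|\phi_n(s)|^2-2B_\theta(s/t)U_n(s)\right\}ds,\qquad t>0,\ \theta\in\Theta,\tag{2.1}$$
*such that*

*(i) $m$ is positive and continuous on $[0,\infty)$, and $m(s)/s^\beta\to1$ as $s\to\infty$, for some $\beta\ge0$;*

*(ii) $\Theta$ is a compact metric space, and $\theta\mapsto A_\theta$, $\theta\mapsto B_\theta$ are continuous into $L^1((1+u^\beta)du)$;*

*(iii) $0\le A_\theta\le B_\theta$, and $a_\theta=\int u^\beta A_\theta(u)du>0$.*

*Its critical number is*
$$\tau_n=\frac{n(n-1)}{(2\rho-1)n+1},\qquad\text{where}\quad \rho=\max_\theta\frac1{a_\theta}\int u^\beta B_\theta(u)du.\tag{2.2}$$

Here $t$ is the resolution, or inverse bandwidth, and $\theta$ describes the shape of the filter. Take a single kernel with Fourier transform $0\le g\le1$, and put $A=g^2$, $B=g$. Up to positive factors, $m=1$ gives the score of Rudemo (1982) and Bowman (1984). The choice $m=|\tilde w|^{-2}$ gives the score of Stefanski, Carroll (1990) for an error density $w$.

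Put
$$k_\theta(y)=\frac{2}{(n-1)a_\theta}\int u^\beta\,(2B_\theta-\kappa A_\theta)(u)\cos(uy)\,du .$$
Substituting $n|\phi_n|^2=1+(n-1)U_n$ and $s=tu$ in (2.1) gives
$$\frac{nS(t,\theta)}{a_\theta t^{\beta+1}}=1-\sum_{i<j}k_\theta(td_{ij})+e(t,\theta),\tag{2.3}$$
where $e(t,\theta)\to0$ as $t\to\infty$, uniformly in $\theta$ and in the data. Indeed, $m(tu)/t^\beta$ tends to $u^\beta$ and is bounded by $C(1+u^\beta)$ for $t\ge1$, while the functions in (ii) form compact sets. By (iii), compactness and the Riemann–Lebesgue lemma,
$$\max_{\theta,y}|k_\theta(y)|=\max_\theta k_\theta(0)=\frac2{\tau_n},\qquad \lim_{|y|\to\infty}\max_\theta|k_\theta(y)|=0.\tag{2.4}$$

The score is continuous. As $t\to0$ it tends to zero uniformly in $\theta$, through negative values. For distinct observations it is positive for all large $t$, by (2.3) and (2.4). Hence, almost surely, it has a global minimizer and the minimum is negative. Let $(\hat t,\hat\theta)$ be any measurable choice of a minimizer. Uniqueness is not needed.

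LEMMA 2.1 *Join $i$ and $j$ by an edge if $|d_{ij}|\le\varepsilon$. A given forest with $r$ edges lies in this graph with probability at most $(2\|p\|_\infty\varepsilon)^r$. The graph has more than $r(r-1)/2$ edges with probability at most $(n^2\|p\|_\infty\varepsilon)^r$.*

PROOF. The first bound follows by integrating out one leaf at a time.

If the components of a graph have $e_1+1,e_2+1,\dots$ vertices, a spanning forest has $e=\sum e_l$ edges. The graph then has at most $\sum e_l(e_l+1)/2\le e(e+1)/2$ edges. So a graph with more than $r(r-1)/2$ edges contains a forest with $r$ edges. There are at most $(n^2/2)^r$ such forests. ∎

THEOREM 2.1 *Let $r$ be a positive integer.*

*(a) If $r(r-1)<\tau_n$, then $\mathbb P(\hat t>x)\le Cx^{-r}$ for all $x>0$, where $C$ depends on $p$ only through a bound for $\|p\|_\infty$.*

*(b) If $\tau_n<r(r+1)$, then $\mathbb P(\hat t>x)\ge cx^{-r}$ for some $c>0$ and all large $x$.*

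*In particular, if $r(r-1)<\tau_n<r(r+1)$, then $\mathbb P(\hat t>x)\asymp x^{-r}$ as $x\to\infty$.*

PROOF. (a) Choose $R$ and $t_0$ so that, for $t\ge t_0$ and all $\theta$,
$$\binom n2\sup_{|y|>R}|k_\theta(y)|+|e(t,\theta)|<1-\frac{r(r-1)}{\tau_n}.$$
Suppose $\hat t>x\ge t_0$. The left side of (2.3) is negative at the minimizer, and each pair contributes at most $2/\tau_n$ to the sum. Hence more than $r(r-1)/2$ pairs satisfy $|d_{ij}|\le R/\hat t\le R/x$. Lemma 2.1 gives the bound, and $x<t_0$ is covered by enlarging $C$.

(b) Since $\tau_n<n-1$, it suffices to treat $r\le n-1$. Let $\theta_*$ attain the maximum in (2.2), and put $4\gamma=r(r+1)/\tau_n-1>0$. Then $\binom{r+1}2k_{\theta_*}(0)=1+4\gamma$. Choose $0<\delta<R$ so that
$$\binom{r+1}2k_{\theta_*}(y)\ge1+3\gamma\quad(|y|\le\delta),\qquad \binom n2|k_{\theta_*}(y)|\le\gamma\quad(|y|>R).$$
Let $\mathcal E_t$ be the event that $X_1,\dots,X_{r+1}$ are pairwise within $\delta/t$, and that every other pair is more than $R/t$ apart. On $\mathcal E_t$, for large $t$, (2.3) gives
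$$nS(t,\theta_*)\le-\gamma a_{\theta_*}t^{\beta+1}.$$
On the other hand, (2.1) gives $|S(t',\theta)|\le Cx^{\beta+1}$ for all data and all $\theta$, whenever $t'\le x$ and $x\ge1$. Hence there is a constant $K$ such that $\mathcal E_{Kx}$ implies $\hat t>x$ for all large $x$.

It remains to bound $\mathbb P(\mathcal E_t)$ from below. Take an interval of unit length with probability $q>0$, and divide it into $N=\lceil t/\delta\rceil$ equal cells. By Jensen's inequality, $X_1,\dots,X_{r+1}$ lie in a common cell with probability at least $q^{r+1}N^{-r}$. If some other pair is also within $R/t$, then the graph with $\varepsilon=R/t$ contains a forest with $r+1$ edges. This has probability $O(t^{-r-1})$. Thus $\mathbb P(\mathcal E_t)\ge ct^{-r}$ for large $t$. ∎

The index is asymptotic to $\sqrt{n/(2\rho-1)}$. In the critical case $\tau_n=r(r+1)$, the theorem only places the tail between the orders $x^{-r-1}$ and $x^{-r}$.

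Now let $\hat f$ be the estimator with Fourier transform $g_{\hat\theta}(|s|/\hat t)\,\phi_n(s)/\tilde w(s)$, where
$$|\tilde w(s)|\asymp(1+|s|)^{-b},\qquad b\ge0.\tag{2.5}$$
Direct observations correspond to $\tilde w=1$. Assume that the filters $g_\theta$ are bounded below by a common positive constant on some interval $[0,u_0]$, and that $\sup_\theta\int(1+u)^{2b}g_\theta(u)^2du<\infty$.

THEOREM 2.2 *Let $f\in L^2(\mathbb R)$, and suppose $r(r-1)<\tau_n<r(r+1)$. Then*
$$\mathbb P(\|\hat f-f\|^2>y)\asymp y^{-r/(2b+1)}\qquad\text{as } y\to\infty.$$
*Hence, for $q>0$, $\mathbb E\|\hat f-f\|^{2q}$ is finite if and only if $q(2b+1)<r$.*

PROOF. By Theorem 2.1 it suffices to show that, for every sample,
$$c\,\hat t^{\,2b+1}\le\|\hat f\|^2\le C(1+\hat t)^{2b+1}.\tag{2.6}$$
The upper bound follows from $|\phi_n|\le1$ and Plancherel's theorem.

For the lower bound put $T=u_0\hat t$. The Fejér integral $\int_0^T(1-s/T)\cos(sd)\,ds$ is nonnegative, and equals $T/2$ at $d=0$. Keeping only the diagonal terms of $|\phi_n|^2$ therefore gives $\int_0^T|\phi_n|^2\ge T/(2n)$. Since $|\phi_n|\le1$,
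$$\int_{T/(4n)}^T|\phi_n|^2\ge \frac T{4n}.$$
On this last interval the filter is bounded below and $|\tilde w|^{-2}\ge cT^{2b}$. ∎

## 3. Application to deconvolution

Let $p=w*f$, where $f\in L^2(\mathbb R)$ is the unknown density. Assume that $p$ is bounded, and that $\tilde w$ is positive, even and strictly decreasing on $[0,\infty)$. The spectral cut-off then retains an interval $|s|\le L$. Put
$$g(s)=e^{-\sigma^2s^2/2}\,1_{[0,L]}(s).$$
The estimator in (3.7) of Mair (1994) has Fourier transform $g(|s|)\phi_n(s)/\tilde w(s)$. The score printed in (3.11) there is twice
$$S=\int\left(g^4|\phi_n|^2-2g^3U_n\right)ds.\tag{3.1}$$

To ensure that a minimizer exists, allow $\sigma=0$ or $L=\infty$, but not both. This does not change the infimum. Put $t=(\sigma+1/L)^{-1}$ and $\theta=\sigma t\in[0,1]$. Then $g(s)=g_\theta(s/t)$, where
$$g_\theta(u)=e^{-\theta^2u^2/2}\,1_{\{(1-\theta)u\le1\}},\qquad e^{-1/2}1_{[0,1]}(u)\le g_\theta(u)\le e^{1/2-u^2/8}.\tag{3.2}$$
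So (3.1) is a scale score with $m=1$, $A_\theta=g_\theta^4$ and $B_\theta=g_\theta^3$. Denote the selected quantities by $\hat t,\hat\sigma,\hat L,\hat g$ and $\hat f$.

The added value $L=\infty$ is almost surely not selected. For fixed $\sigma>0$, the score at $L$ minus the score at $\infty$ equals $(2U_n(L)+o(1))\int_L^\infty e^{-3\sigma^2s^2/2}ds$ as $L\to\infty$. For distinct data, $U_n$ is a nonzero almost periodic function with mean zero, so $\liminf_{L\to\infty} U_n(L)<0$.

For $\sigma>0$,
$$\frac{\int g^3}{\int g^4}=\frac2{\sqrt3}\,\frac{\operatorname{erf}(\sqrt{3/2}\,\sigma L)}{\operatorname{erf}(\sqrt2\,\sigma L)}\le\frac2{\sqrt3},\tag{3.3}$$
with equality at $L=\infty$. For $\sigma=0$ the ratio is 1. Thus $\rho=2/\sqrt3$. The number $\tau_n$ is irrational, so the critical case never occurs.

THEOREM 3.1 *Let $r_n$ be the least positive integer $r$ with*
$$r(r+1)>\frac{n(n-1)}{(4/\sqrt3-1)\,n+1}.$$
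*Then $\mathbb P(\hat t>x)\asymp x^{-r_n}$ as $x\to\infty$. Under (2.5), $\mathbb E\|\hat f-f\|^{2q}$ is finite if and only if $q(2b+1)<r_n$. If $\tilde w$ decays faster than every power, the IMSE is infinite for every $n\ge2$.*

PROOF. Apply Theorems 2.1 and 2.2. In the last case the lower bound in (2.6) holds for every $b$, since it uses only an upper bound for $\tilde w$. ∎

Now let $n$ vary. From here on, constants do not depend on $n$. Write
$$Y=\sqrt n\,\phi_n=\mu+G,\qquad \mu=\sqrt n\,\tilde p .$$
A positive multiple of (3.1) is
$$Q(g)=\int(\lambda g^3-h|Y|^2),\qquad \lambda=\frac{2n}{n+1},\qquad h=\frac{2g^3-\kappa g^4}{2-\kappa}.$$
For a pure cut-off at $u$ this equals $Q_0(u)=\lambda u-\int_0^u|Y|^2$. Note that $4/3\le\lambda<2$ and that $h$ is nonincreasing in $s$. Moreover,
$$g^3\le h\le g^2,\qquad \int h\le\Big(2-\frac{\sqrt3}2\Big)\int g^3\le\frac87\int g^3,\tag{3.4}$$
where the integral bound uses (3.3).

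The noise will be controlled by the single variable
$$\Xi=\sup_{u\ge0}\Big(\int_0^u|G|^2-1.05\,u\Big).$$
Every integrable nonincreasing function $H$ with values in $[0,1]$ is an average of indicators of intervals $[0,u]$. Hence
$$\int H|G|^2\le1.05\int H+\Xi.\tag{3.5}$$

LEMMA 3.1 *Let $T>0$, and let $g$ be a filter of the above form with $Q(g)\le Q_0(T)$. Then, for an absolute constant $C$,*
$$t+\int_0^T(1-g)^2|\mu|^2\le C\Big(T+\int_T^\infty|\mu|^2+\Xi\Big).$$

PROOF. The hypothesis can be written as
$$\lambda\int g^3+\int_0^T(1-h)|Y|^2\le\lambda T+\int_T^\infty h|Y|^2.$$
Since $|Y|^2\le1.05|G|^2+21|\mu|^2$, (3.4) and (3.5) bound the last integral by
$$1.26\int g^3+1.05\,\Xi+21\int_T^\infty|\mu|^2 .$$
As $\lambda\ge4/3$, the first of these terms is absorbed on the left, and $\int g^3\ge e^{-3/2}t$ by (3.2). Finally, use $(1-g)^2\le1-h$, $|\mu|^2\le2|Y|^2+2|G|^2$ and $\int_0^T|G|^2\le1.05\,T+\Xi$. ∎

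LEMMA 3.2 *Uniformly over densities with $\|p\|_\infty\le P$, the following hold.*

*(a) For each $q>0$ there are $n_0$ and $C$ such that $\mathbb E\,\Xi^q\le C$ for $n\ge n_0$.*

*(b) For each $\delta>0$ there is $c>0$ such that $\mathbb P(\Xi>\delta n^{1/3})\le\exp(-cn^{1/3})$ for large $n$.*

PROOF. The inequality of Bousquet (2002) is used in the following form. Let $\xi_j$ be independent, identically distributed, centred elements of a real separable Hilbert space. Suppose $\|\xi_j\|\le D$, and $\sum_j\mathbb E\langle\xi_j,v\rangle^2\le V$ for all unit vectors $v$. Then $Z=\|\sum\xi_j\|$ satisfies
$$\mathbb P\Big(Z\ge\mathbb EZ+\sqrt{2y(V+2D\,\mathbb EZ)}+Dy/3\Big)\le e^{-y},\qquad y>0.$$

Take $\xi_j(s)=n^{-1/2}(e^{isX_j}-\tilde p(s))$ in $L^2[0,u]$, and write $Z_u^2=\int_0^u|G|^2$. Then $\mathbb EZ_u\le\sqrt u$ and $D=2\sqrt{u/n}$. By Plancherel's theorem one may take $V=2\pi P$. Choosing $y$ to be a small multiple of $\min(u,\sqrt n)$ gives
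$$\mathbb P(Z_u^2>1.02\,u)\le\exp(-c\min(u,\sqrt n)).\tag{3.6}$$

This bound does not decay in $u$ beyond $\sqrt n$, and Lemma 2.1 supplies the missing decay. Let $u\ge n^8$, with $n$ large. Since $\int|\mu|^2\le\pi Pn$, the event in (3.6) implies $\int_0^u|Y|^2>1.01\,u$. Let $N$ be the number of pairs with $|d_{ij}|\le n^2/u$. Then
$$\int_0^u|Y|^2=u+\frac2n\sum_{i<j}\frac{\sin(ud_{ij})}{d_{ij}}\le u\Big(1+\frac{2(N+1)}n\Big).$$
So $N>n/200-1>r(r-1)/2$ for $r=\lfloor\sqrt n/20\rfloor$. By Lemma 2.1,
$$\mathbb P(Z_u^2>1.02\,u)\le(Pn^4/u)^r\le u^{-\sqrt n/100},\qquad u\ge n^8.\tag{3.7}$$

Put $u_k=1.02^k\,x/2$ for $k\ge0$. Since $Z_u$ is nondecreasing and $1.05>1.02^2$, the event $\Xi>x$ implies $Z_{u_k}^2>1.02\,u_k$ for some $k$.

For $1\le u\le n^8$ one has $\min(u,\sqrt n)\ge u^{1/16}$. Hence (3.6) and (3.7) are together bounded by $Cu^{-q-1}$ for all $u\ge1$, once $n$ is large. Summing over $k$ gives $\mathbb P(\Xi>x)\le Cx^{-q-1}$ for $x\ge2$, which proves (a).

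For (b), take $x=\delta n^{1/3}$. Apply (3.6) to the $O(\log n)$ points $u_k\le n^8$, and (3.7) to the others. ∎

Let $\|f\|_\nu^2=(2\pi)^{-1}\int_{\mathbb R}(1+s^2)^\nu|\tilde f(s)|^2ds$. The rate in the next theorem is the one obtained in Theorem 3.1 of Mair (1994) for parameters which depend on $\nu$. It is the usual optimal rate for this problem (cf. Fan, 1991).

THEOREM 3.2 *Assume (2.5) with $b>1/2$, and let $n_*$ be the least $n$ with $r_n>2b+1$. If $2\le n<n_*$, the IMSE is infinite for every $f$. For every $\nu,M>0$ there is a constant $C$ such that*
$$\sup_{\|f\|_\nu\le M}\mathbb E\|\hat f-f\|^2\le Cn^{-2\nu/(2\nu+2b+1)}\qquad\text{for all }n\ge n_*.$$

PROOF. The first claim is contained in Theorem 3.1. For the second, note that $\|p\|_\infty\le\|w\|M$. Put $T=n^{1/(2\nu+2b+1)}$, so that
$$\int_T^\infty|\mu|^2\le CnT^{-2\nu-2b}=CT.$$
By Plancherel's theorem,
$$\pi\|\hat f-f\|^2\le2\int(1-\hat g)^2|\tilde f|^2+\frac2n\int\frac{\hat g^2}{\tilde w^2}|G|^2 .$$
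Split the first integral at $T$. By Lemma 3.1 it is at most
$$CT^{-2\nu}+\frac{CT^{2b}}n\int_0^T(1-\hat g)^2|\mu|^2\le\frac Cn\,T^{2b}(T+\Xi).$$
By (3.2), $\hat g(s)^2/\tilde w(s)^2\le C(1+\hat t)^{2b}e^{-s/\hat t}$. So (3.5) bounds the second term by $Cn^{-1}(1+\hat t)^{2b}(\hat t+\Xi)$. Lemma 3.1 also gives $\hat t\le C(T+\Xi)$. Hence
$$\|\hat f-f\|^2\le\frac Cn\,(T+\Xi)^{2b+1}.$$
Lemma 3.2(a) gives the result for $n\ge n_0$. For the finitely many remaining $n\ge n_*$, the risk is bounded uniformly in $f$ by Theorem 2.1(a) and (2.6). ∎

Now consider the role of $\sigma$. In passing from the risk to the score, Mair (1994) omits a term which depends on $\sigma$. As a result, $1-h$ vanishes only to first order at $g=1$, and the score resists even a small amount of Gaussian smoothing. The hypothesis of the next theorem holds for every $f\in L^2(\mathbb R)$ if (2.5) holds with $b\ge1$.

THEOREM 3.3 *If $\int s^2|\tilde p(s)|^2ds<\infty$, there are constants $0<c<C$, depending on $p$, such that for all large $n$*
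$$\exp(-Cn^{1/3})\le\mathbb P(\hat\sigma>0)\le\exp(-cn^{1/3}).$$

PROOF. *The upper bound.* Put $T=\delta n^{1/3}$, with $\delta$ to be chosen. By Lemma 3.2(b) it suffices to show that $\Xi\le T$ implies $\hat\sigma=0$ for large $n$. The hypothesis gives
$$\int_T^\infty|\mu|^2=o(n/T^2)=o(T).\tag{3.8}$$
So $\hat t\le C\delta n^{1/3}$ by Lemma 3.1, with $C$ absolute.

Choose $s_0>0$ with $|\tilde p|\ge3/4$ on $[0,2s_0]$. Since $\int_0^{2s_0}|G|^2=o(n)$ on the event $\Xi\le T$, it follows that $\int_{s_0}^{2s_0}|Y|^2\ge ns_0/2$. With $Q_*=\inf_u Q_0(u)$, this yields
$$Q_0(u)\ge Q_0(2s_0)+ns_0/4\ge Q_*+ns_0/4,\qquad 0\le u\le s_0.$$

For any filter $g$, let $u(y)$ be the length of the interval $\{h>y\}$. Then $u(y)\le s_0$ for $y\ge h(s_0)$. Therefore
$$Q(g)=\int_0^1Q_0(u(y))\,dy-\lambda\int(h-g^3)\ \ge\ Q_*+(1-h(s_0))\frac{ns_0}4-2\int(h-g^3).$$
By (3.4),
$$1-h(s_0)\ge1-e^{-\sigma^2s_0^2/2}\ge c\min(\sigma^2,1),\qquad h-g^3\le g^2\min(1,\sigma^2s^2/2).$$
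Using (3.2), and $t\le1$ when $\sigma\ge1$, one obtains $\int(h-g^3)\le C\min(\sigma^2,1)(1+t^3)$. Hence
$$0\ge Q(\hat g)-Q_*\ge\min(\hat\sigma^2,1)\left(c'n-C(1+\hat t^{\,3})\right).$$
For small $\delta$ and large $n$ the last factor is positive, so $\hat\sigma=0$.

*The lower bound.* The density will be perturbed at two frequencies. These are placed so that the best cut-off retains both, while a little Gaussian smoothing lowers the score further.

Put $T=Kn^{1/3}$, with $K$ to be chosen, and $\gamma=0.52$. Define
$$p_n(x)=z_n^{-1}p(x)\left(1+\varepsilon\cos\frac{Tx}2+\varepsilon\cos Tx\right),\qquad \frac{n\varepsilon^2}4\int_{\mathbb R}|\tilde p|^2=\gamma T,$$
where $z_n=1+O(\varepsilon)$ is the normalizing constant. Since $\varepsilon\to0$, this is a density for large $n$, and $\int_{\mathbb R} p_n^2/p\le1+C\varepsilon^2$. Let $\mathbb P_n$ denote sampling from $p_n$. By the Cauchy–Schwarz inequality,
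$$\mathbb P(\hat\sigma>0)\ge\mathbb P_n(\hat\sigma>0)^2(1+C\varepsilon^2)^{-n}\ge\mathbb P_n(\hat\sigma>0)^2e^{-C'T}.$$
It therefore suffices to prove that $\mathbb P_n(\hat\sigma>0)\to1$. In the rest of the proof $\mu$, $G$ and $\Xi$ refer to $p_n$, and limits are in $\mathbb P_n$-probability.

Fix $\eta=1/200$. The first claim is that
$$\frac1T\int_{\eta T}^{vT}|Y|^2\to v-\eta+\gamma J(v)\qquad(v>\eta,\ v\ne\tfrac12,1),\tag{3.9}$$
where $J(v)$ counts the points of $\{\frac12,1\}$ below $v$. There are three contributions.

First, $z_n\mu$ is the sum of $\sqrt n\,\tilde p$ and the four translates $\frac12\varepsilon\sqrt n\,\tilde p(s\pm aT)$, $a\in\{\frac12,1\}$. As in (3.8), $\sqrt n\,\tilde p$ has squared norm $o(T)$ on $[\eta T,\infty)$. Each translate has squared norm $\gamma T$, all but $o(T)$ of which lies within $o(T)$ of its centre. So $T^{-1}\int_{\eta T}^{vT}|\mu|^2\to\gamma J(v)$.

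Second, the cross term $\int_{\eta T}^{vT}\bar\mu G$ has mean zero. By Plancherel's theorem its variance is at most $2\pi\|p_n\|_\infty\int_{\eta T}^{vT}|\mu|^2=O(T)$.

Third, $\int_{\eta T}^{vT}|G|^2$ has mean $(v-\eta)T+O(1)$. In the notation of Lemma 3.2, applied to this interval, its variance is at most
$$n\,\mathbb E\|\xi_1\|^4+2n^2\,\mathbb E\langle\xi_1,\xi_2\rangle^2=O(T^2/n+T).$$
This proves (3.9).

Next, every minimizer $L$ of $Q_0$ satisfies $L/T\to1$. By Lemmas 3.1 and 3.2, $L/T$ is bounded by a constant with probability tending to one. Put
$$F(v)=\eta+\frac{Q_0(vT)-Q_0(\eta T)}T .$$
By (3.9), $F(v)\to v-\gamma J(v)$. This limit is at least $-0.02$ on $(\eta,1)$, and equals $v-1.04$ on $(1,\infty)$. Since $F'\le2$, one has $F\ge-\eta$ on $[0,\eta]$. For the same reason, $F$ is bounded below on any interval by its value at the right endpoint minus twice the length. Applying the convergence on a sufficiently fine finite grid shows that $L/T\to1$, uniformly over minimizers.

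At fixed $L$, direct differentiation gives
$$\frac{\partial Q}{\partial(\sigma^2)}\Big|_{\sigma=0}=\frac1{n+1}\Big((n+2)\int_0^Ls^2|Y|^2-nL^3\Big).\tag{3.10}$$
By (3.9),
$$T^{-3}\int_{\eta T}^{(1+\eta)T}s^2|Y|^2\to\frac{(1+\eta)^3-\eta^3}3+\gamma\Big(\frac14+1\Big)<0.989.$$
On $[0,\eta T]$ the translates have squared norm $o(T)$, and $\int_0^{\eta T}|G|^2\le1.05\,\eta T+\Xi$. Hence
$$T^{-3}\int_0^{\eta T}s^2|Y|^2\le \frac{C}{K^3}\int s^2|\tilde p|^2+3\eta^3+o_{\mathbb P_n}(1),$$
with $C$ absolute. Fix $K$ so large that the two bounds add to less than $0.99$. Then, with probability tending to one, (3.10) is negative at every minimizer of $Q_0$. On this event no pure cut-off minimizes $Q$, so $\hat\sigma>0$. ∎

Mair (1994) remarks that simulations suggest the score has a unique minimum. Under the hypothesis of Theorem 3.3, the proof shows that with probability tending to one it has no global minimizer in the original range $\sigma>0$. This is an asymptotic statement about the score as printed. It does not decide what happens in a particular sample of size 100.

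Finally, some numerical values follow from (2.2). For double exponential errors, $\tilde w(s)=1/(1+s^2)$ and $b=2$. By Theorem 2.2, the IMSE is finite if $\tau_n>30$ and infinite if $\tau_n<30$. For direct observations the corresponding value is 2. The sequence $\tau_n$ is increasing, and equality occurs in none of the cases below. The thresholds hold for every square integrable $f$, assumed bounded in the last row.

| Score | Errors | $\rho$ | IMSE finite if and only if |
|---|---|---|---|
| Mair, with $\sigma=0$ imposed | double exponential | $1$ | $n\ge32$ |
| Mair, both parameters | double exponential | $2/\sqrt3$ | $n\ge42$ |
| Stefanski–Carroll, $g(u)=(1-u^2)_+^3$ | double exponential | $221/64$ | $n\ge179$ |
| Stefanski–Carroll, Gaussian kernel | double exponential | $2^{5/2}$ | $n\ge311$ |
| Rudemo–Bowman, Gaussian kernel | none | $\sqrt2$ | $n\ge6$ |

In the setting of Mair's examples, $n=100$ gives $\tau_n\approx75.03$ and $r_n=9$. The integrated square error then has tail index $9/5$. Its mean is finite, but its variance is infinite, and remains so until $n=146$.

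With $\sigma=0$ imposed, the index of $\hat t$ at $n=100$ would be 10. Theorem 2.1 therefore gives $\mathbb P(\hat\sigma>0\mid\hat t>x)\to1$ as $x\to\infty$. At this sample size, the worst estimates are almost all ones that use the second parameter.

These statements concern rare samples, and the constants in the tails have not been evaluated. A fixed upper limit on $t$ makes all the moments in the table's cases finite. The thresholds say exactly when such a limit is needed for the risk to exist.
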